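# Return-Based Contrastive Learning with Too Few Abstract States: Tight Bounds on the Value Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Z-learning (Liu et al., 2021) trains an encoder with $N$ codes to predict whether two sampled returns lie in the same one of $K$ bins. Its guarantee requires a separate code for every binned return distribution. We determine what remains true without this requirement. For returns in $[0,1]$ and $N,K\ge3$, the worst-case root-mean-square value error of an encoder minimizing the population loss is $\Theta(1/K+N^{-1/(2K-4)})$, with absolute constants. With the best $K$, it is $(1+o(1))\ln\ln N/\ln N$, although $N$ codes can always achieve $1/(2N)$. For fixed $K$, the lower bound of order $N^{-1/(2K-4)}$ extends to every symmetric label that identifies binned return distributions. Adding a value regression loss improves the exponent to exactly $1/(K-1)$ when returns lie on the bin midpoints.

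## 1 Introduction

A representation for reinforcement learning (RL) should be compact and should retain the value function. Liu et al. (2021) pursue both goals with a contrastive auxiliary task built from returns. Their theory concerns an algorithm called Z-learning. They prove that it converges to a $Z^\pi$-irrelevance, an abstraction that merges state-action pairs only if their binned return distributions agree. Such an abstraction represents $Q^\pi$ up to the bin width.

This guarantee assumes $N\ge N_{\pi,K}$, where $N_{\pi,K}$ is the number of distinct binned return distributions. However, an arbitrarily small perturbation of an environment can make all these distributions distinct, and the assumption then allows no compression. One would hope that with fewer codes, Z-learning merges similar distributions and loses little.

In this paper, we give matching upper and lower bounds on how much it loses. We allow unlimited data and exact optimization, so the error comes from the objective itself. To guarantee value error $\varepsilon$, Z-learning needs $(1/\varepsilon)^{(1+o(1))/\varepsilon}$ codes, even with the best number of bins. Rounding $Q^\pi$ needs only $\lceil1/(2\varepsilon)\rceil$.

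Two effects combine. First, return distributions can vary in $K-2$ directions that leave the value unchanged, and these directions compete for codes. Second, the loss weights each direction by the second moment of the data along it. Ignoring an action gap $\varepsilon$ can therefore cost only order $\varepsilon^4$. In our main example, the value depends only on the action, yet every optimal encoder discards the action.

We make the following contributions:

- We determine the worst-case value error of Z-learning up to absolute constants for all $N,K\ge3$. We also find its leading constant as $N\to\infty$ when $K$ is tuned.
- We show that no symmetric label that identifies binned return distributions has a better exponent. For returns on the bin midpoints, we give the tight rate when a value loss is added.
- We give the tight sensitivity of Z-learning to approximate $Z^\pi$-irrelevance, again for returns on the midpoints. We also construct an episodic task on which policy improvement stalls at a constant suboptimality.

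## 2 Related Work

### 2.1 Auxiliary task

The closest work is Liu et al. (2021), whose analysis builds on Misra et al. (2020). Both assume that the encoder can realize the Bayes predictor. Our lower bounds lie outside this assumption and do not contradict their theorems.

Competition between features under a contrastive loss is known as feature suppression (Chen et al., 2021; Robinson et al., 2021). Dabney et al. (2021) and Voelcker et al. (2024) study trade-offs between auxiliary tasks and value approximation for linear features. Li et al. (2026) bound the approximation error of the contrastive loss in terms of the embedding dimension. Bao et al. (2022) show that pairwise and pointwise errors are quadratically related in binary classification, and our examples use a similar second-order effect. To our knowledge, tight value-error bounds for Z-learning with $N<N_{\pi,K}$ have not been given before.

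### 2.2 Abstraction

Li et al. (2006) classify exact abstractions. Abel et al. (2016) bound the loss caused by a given approximate abstraction, and Rosas (2026) selects abstractions by rate-distortion. We instead ask which abstraction the contrastive objective selects.

Mapping probability vectors to $N$ codes is a quantization problem, and we borrow the volume and dyadic-shell arguments of that field (Graf and Luschgy, 2000). For mutual information and fixed $K$, the optimal worst-case loss has order $N^{-2/(K-1)}$ (Tal, 2017; Kartowsky and Tal, 2017). This corresponds to cells of diameter $N^{-1/(K-1)}$. Our exponent is different because the metric of Z-learning depends on the distribution being quantized.

## 3 Preliminary

An *instance* consists of a finite MDP, a policy $\pi$, and a distribution $d$ with full support on the set $\mathcal X$ of nonterminal state-action pairs. Returns lie in $[0,1]$, which is cut into $K$ equal bins with midpoints $q_k=(k-\frac12)/K$. Let $b(R)$ be the bin of $R$, and let $p_x\in\Delta^K$ be the law of the binned return from $x$. Then
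$$|Q^\pi(x)-q^\top p_x|\le \frac1{2K}.\tag{1}$$
An instance is *on-grid* if all returns are midpoints, in which case $Q^\pi(x)=q^\top p_x$. Every finite family of vectors $p_x$ arises from an on-grid instance whose episodes last one step. An encoder $\phi:\mathcal X\to[N]$ is a *$Z^\pi$-irrelevance* if $p_x$ is constant on each of its cells.

Z-learning draws $x,x'\sim d$ and their returns $R,R'$ independently. It fits $w(\phi(x),\phi(x'))$ to the label $\mathbb I[b(R)\ne b(R')]$ by least squares, over all encoders $\phi$ and all $w:[N]^2\to[0,1]$. The Bayes predictor is $f^*(x,x')=1-p_x^\top p_{x'}$. Up to an additive constant, the population loss of $\phi$ is
$$\mathcal E(\phi)=\min_w\ \mathbb E_{x,x'\sim d}\big[(w(\phi(x),\phi(x'))-f^*(x,x'))^2\big].\tag{2}$$
We call $\phi$ *optimal* if it minimizes $\mathcal E$ among encoders with $N$ codes. Since $\mathcal X$ is finite, the empirical loss converges uniformly. Thus Z-learning almost surely returns an optimal encoder for all sufficiently large sample sizes.

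The *value error* of $\phi$ is
$$\operatorname{err}(\phi)=\min_{Q:[N]\to\mathbb R}\big(\mathbb E_{x\sim d}[(Q(\phi(x))-Q^\pi(x))^2]\big)^{1/2}.$$
Rounding $Q^\pi$ gives an encoder with value error at most $1/(2N)$. Let $\operatorname{Err}(N,K)$ be the supremum of $\operatorname{err}(\phi)$ over all instances and their optimal encoders. Let $\operatorname{Err}^\circ(N,K)$ be the same supremum over on-grid instances. An encoder is *action-blind* if, in each state, all actions receive the same code.

## 4 Methodology

We begin by rewriting the contrastive loss as a quantization error. We then state the tight bound on the value error. Finally, we examine two possible remedies: changing the label and adding a value loss.

### 4.1 Z-learning as quantization

Let $\hat p_x$ be the $d$-weighted mean of $p$ over the cell containing $x$, and define
$$\Sigma=\mathbb E[p_xp_x^\top],\qquad W=\mathbb E[(p_x-\hat p_x)(p_x-\hat p_x)^\top],\qquad \|z\|_\Sigma^2=z^\top\Sigma z.$$

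**Proposition 4.1.** *Every encoder satisfies $\mathcal E(\phi)=2\operatorname{tr}(\Sigma W)-\operatorname{tr}(W^2)$ and*
$$\operatorname{tr}(W^2)\le\operatorname{tr}(\Sigma W)\le\mathcal E(\phi)\le2\operatorname{tr}(\Sigma W).$$

Appendix A.1 contains the proof. Up to a factor of two, the loss is the $N$-means objective in the seminorm $\|\cdot\|_\Sigma$. A direction of small amplitude is discounted twice, once in $W$ and once in $\Sigma$.

### 4.2 The value error of Z-learning

**Theorem 4.1.** *For all $N,K\ge3$,*
$$\frac1{1100}\,N^{-1/(2K-4)}\le\operatorname{Err}^\circ(N,K)\le280\,N^{-1/(2K-4)}\tag{3}$$
*and*
$$\max\Big\{\frac1{2K},\operatorname{Err}^\circ(N,K)\Big\}\le\operatorname{Err}(N,K)\le\frac1{2K}+\operatorname{Err}^\circ(N,K).\tag{4}$$
*The lower bound in (3) holds on a one-step instance with $N$ states and two actions, in which $Q^\pi$ depends only on the action and every optimal encoder is action-blind.*

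Appendix B.1 contains the proof. In the hard instance, two codes represent $Q^\pi$ exactly, but the learned encoder represents it no better than a constant does. Because the constants do not depend on $K$, we can optimize the number of bins.

**Corollary 4.1.1.** *As $N\to\infty$,*
$$\inf_{K\ge3}\operatorname{Err}(N,K)=(1+o(1))\frac{\ln\ln N}{\ln N},$$
*and $K=\lfloor\ln N/(2\ln\ln N)\rfloor$ achieves this rate. Hence the least $N$ that guarantees value error $\varepsilon$ for some $K\ge3$ is $(1/\varepsilon)^{(1+o(1))/\varepsilon}$ as $\varepsilon\to0$.*

For an exact $Z^\pi$-irrelevance, finer bins always give a better guarantee. With a limited number of codes this fails: by (3), the worst-case error is at least an absolute constant once $K\ge\ln N$.

### 4.3 Other contrastive labels

Consider the label $Y_{b(R),b(R')}$ for a matrix $Y\in[0,1]^{K\times K}$. Its loss $\mathcal E_Y$ is (2) with $f^*(x,x')=p_x^\top Yp_{x'}$. We call $Y$ *faithful* if, on every instance, each encoder with $\mathcal E_Y(\phi)=0$ is a $Z^\pi$-irrelevance. This is the property behind the consistency result of Liu et al. (2021), whose label is $Y=\mathbf 1\mathbf 1^\top-I$.

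**Theorem 4.2.** *Let $K\ge3$, and let $Y$ be symmetric and faithful. There is $c_Y>0$ with the following property. For every $N\ge K$, there is an on-grid instance on which every $N$-code minimizer of $\mathcal E_Y$ is action-blind and has value error at least $c_YN^{-1/(2K-4)}$.*

Appendix B.3 contains the proof. The original label therefore already has the best exponent in this family.

The theorem also applies to unbinned labels. For example, $|R-R'|$ restricted to the midpoints is faithful for every $K$, because its quadratic form is negative on nonzero vectors with zero sum. Its worst-case value error is consequently not $O(N^{-\alpha})$ for any $\alpha>0$.

### 4.4 Joint training with a value loss

The practical algorithm of Liu et al. (2021) adds the contrastive loss to an RL loss with equal weights. We model this by
$$\mathcal E_+(\phi)=\mathcal E(\phi)+\operatorname{err}(\phi)^2.$$

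**Theorem 4.3.** *For $N,K\ge3$, the supremum of $\operatorname{err}(\phi)$ over on-grid instances and their $N$-code minimizers of $\mathcal E_+$ is*
$$\Theta\left(\frac{N^{-1/(K-1)}}{\min\{K,\ln N\}}\right),$$
*with absolute constants. On the hard instance, the lower bound holds for every minimizer.*

Appendix B.4 contains the proof. For $K\ge\ln N$, the rate is $\Theta(1/\ln N)$, while the value loss alone gives at most $1/(2N)$.

This theorem also shows that Theorem 4.2 needs symmetry when $K\ge4$. The asymmetric label
$$\tfrac13\big(\mathbb I[b(R)\ne b(R')]+1+(R-R')/\sqrt2\big)$$
has loss $\mathcal E_+/9$, since the symmetric and antisymmetric parts of its residual are orthogonal. It is therefore faithful and has exponent $1/(K-1)$.

## 5 Analysis of the Learned Representation

### 5.1 Approximate irrelevance

Suppose that the assumption $N\ge N_{\pi,K}$ nearly holds. We call an encoder *$\eta$-irrelevant* if any two vectors $p_x$ in the same cell are within total variation distance $\eta$. On an on-grid instance, such an encoder has value error at most $\eta$. Z-learning can do much worse.

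**Proposition 5.1.** *Let $K\ge3$ and $0<\eta\le1$.*

1. *If an on-grid instance has an $\eta$-irrelevant encoder with $N$ codes, every optimal encoder has value error at most $\sqrt{K\eta/8}$.*
2. *For $N=2$, there is such an instance with two states and two actions on which every optimal encoder has value error at least $\min\{1,\sqrt{K\eta}\}/105$.*

Appendix B.5 contains the proof. A deviation of $\eta=1/K$ is already enough to cause a constant error.

### 5.2 Policy improvement

Small action gaps add up over an episode. The next result turns the lower bound into a constant loss of return.

**Proposition 5.2.** *Let $3\le K\le N\le(H/19)^{2K-4}$. There is an on-grid instance with an undiscounted MDP of horizon $H$, two actions, uniform $\pi$ and uniform $d$, such that:*

1. *Every optimal encoder $\phi$ is action-blind. Hence, for every $Q$, the greedy policy of $Q\circ\phi$ with uniform tie-breaking is $\pi$ itself.*
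2. *The expected return of $\pi$ is at least $1/26$ below the optimum.*
3. *An encoder with two codes represents $Q^\pi$ exactly, and the resulting greedy policy is optimal.*

Appendix B.6 contains the proof.

## 6 Conclusion

We determined the worst-case value error of Z-learning when there are fewer codes than return distributions. With tuned bins, it decays as $\ln\ln N/\ln N$. For fixed $K$, other faithful symmetric labels cannot improve the exponent, and a value loss improves it only to $1/(K-1)$ on on-grid instances. These results concern discrete encoders and the population square loss, and we have not optimized the absolute constants. They do not cover the continuous embeddings or the segment-based sampling in the experiments of Liu et al. (2021).

## Appendix A: Geometry of the Contrastive Loss

We write $|z|$ for the Euclidean norm and set
$$u=\mathbf 1/K,\qquad T=\{\mathbf 1\}^\perp,\qquad V_0=\{\mathbf 1,q\}^\perp,\qquad \tilde q=q-\tfrac12\mathbf 1,\qquad v_0=\tilde q/|\tilde q|^2.$$
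We have $|\tilde q|^2=(K^2-1)/(12K)$. For $K\ge3$, it follows that
$$v_0\in T,\qquad q^\top v_0=1,\qquad\|v_0\|_\infty\le6/K,\qquad|v_0|^2\le13.5/K.\tag{5}$$

### A.1 Basic estimates

*Proof of Proposition 4.1.* The best regressor is the conditional mean of $f^*$ given the two codes. By independence, this mean is $1-\hat p_x^\top\hat p_{x'}$. Since $\mathbb E[\hat p_x\hat p_x^\top]=\Sigma-W$,
$$\mathcal E(\phi)=\mathbb E(p_x^\top p_{x'})^2-\mathbb E(\hat p_x^\top\hat p_{x'})^2=\operatorname{tr}(\Sigma^2)-\operatorname{tr}((\Sigma-W)^2).$$
Expanding gives the identity. Both $W$ and $\Sigma-W$ are positive semidefinite, so $\operatorname{tr}((\Sigma-W)W)\ge0$. The inequalities follow. ∎

Let $\bar p=\mathbb E p_x$. Jensen's inequality gives
$$\|z\|_\Sigma^2=\mathbb E(z^\top p_x)^2\le\sum_k\bar p_kz_k^2\le\|z\|_\infty^2.\tag{6}$$
Conditional means minimize squared error in the seminorm $\|\cdot\|_\Sigma$. Thus, for any centers $c_i\in\mathbb R^K$,
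$$\mathcal E(\phi)\le2\,\mathbb E\|p_x-c_{\phi(x)}\|_\Sigma^2.\tag{7}$$
Since $W\mathbf 1=0$, on-grid instances satisfy
$$\operatorname{err}(\phi)^2=\tilde q^\top W\tilde q\le\frac K{12}\|W\|_{\rm op}.\tag{8}$$

For an integer $M\ge1$, the *$M$-rounding* of a probability vector is obtained by rounding its partial sums down to multiples of $1/M$. The result is a probability vector whose entries are multiples of $1/M$. Each entry changes by at most $1/M$, and zero entries remain zero.

### A.2 Paired instances

A *paired instance* has states $(s,h)\in[N]\times[H]$, actions $\sigma\in\{-1,1\}$, uniform $d$, and
$$p_{(s,h,\sigma)}=\beta_s+\sigma v.$$
We call $s$ the *type*. Except in Appendix B.6, we take $H=1$ and one-step episodes. Let $\phi_0(s,h,\sigma)=s$.

An encoder *splits* a state if it gives the two actions different codes. Let $\theta(\phi)$ be the fraction of split states. If the two action values differ by $2\varepsilon$ in every state, then
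$$\operatorname{err}(\phi)^2\ge(1-\theta(\phi))\,\varepsilon^2.\tag{9}$$

**Lemma A.1.** *In a paired instance, let $(g_x)_{x\in\mathcal X}$ be points of a Hilbert space such that points of different types are at distance at least $\rho>0$. For every $\phi:\mathcal X\to[N]$ and all centers $c_1,\dots,c_N$,*
$$\mathbb E\|g_x-c_{\phi(x)}\|^2\ge\rho^2\theta(\phi)/8.$$

*Proof.* Call $x$ *near* if $\|g_x-c_{\phi(x)}\|<\rho/2$, and *far* otherwise. A type *owns* a code if some near element of that type has that code. By the triangle inequality, each code has at most one owner.

Let $n_0,n_1,n_2$ count the types that own zero, one, and at least two codes. Then $n_1+2n_2\le N=n_0+n_1+n_2$, so $n_2\le n_0$.

The types counted by $n_0$ or $n_2$ contain at most $H(n_0+n_2)\le2Hn_0$ split states. The types counted by $n_0$ contain $2Hn_0$ elements, all of them far. In a type that owns exactly one code, every split state has a far element. Hence there are at least as many far elements as split states.

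Far elements therefore have mass at least $\theta(\phi)/2$, and each has squared distance at least $\rho^2/4$ from its center. ∎

**Lemma A.2.** *Let $Y\in[0,1]^{K\times K}$ be symmetric and let $\rho>0$. Suppose that a paired instance satisfies $v^\top Y\beta_s=0$ for all $s$, $|v^\top Yv|\le\rho/3$, and*
$$\frac1N\sum_{s'}\big((\beta_s-\beta_t)^\top Y\beta_{s'}\big)^2\ge\rho^2\quad\text{for all }s\ne t.$$
*Then every $N$-code minimizer of $\mathcal E_Y$ is action-blind.*

*Proof.* Put $G(s,s')=\beta_s^\top Y\beta_{s'}$ and $\kappa=v^\top Yv$. Then $f^*(x,x')=G(s,s')+\sigma\sigma'\kappa$. Taking $w=G$ gives $\mathcal E_Y(\phi_0)\le\kappa^2$.

For arbitrary $\phi$ and $w$, separate the even and odd parts in $\sigma'$:
$$w(i,\phi(s',h',\sigma'))=c_i(s',h')+\sigma'o_i(s',h').$$
After averaging over $\sigma'$, the loss equals
$$\mathbb E_x\|G(s,\cdot)-c_{\phi(x)}\|^2+\mathbb E_x\|\sigma\kappa-o_{\phi(x)}\|^2,$$
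where the norms are in $L^2$ of the uniform law of $(s',h')$.

The first term is at least $\rho^2\theta(\phi)/8$ by Lemma A.1. For an unsplit state with code $i$, the second integrand averages over $\sigma$ to $\kappa^2+\|o_i\|^2$. Consequently,
$$\mathcal E_Y(\phi)\ge\kappa^2+\theta(\phi)\,(\rho^2/8-\kappa^2).$$
Since $\kappa^2\le\rho^2/9$, every minimizer has $\theta(\phi)=0$. ∎

For the original label, $z^\top Yp=-z^\top p$ whenever $z\in T$. The hypotheses of Lemma A.2 then concern ordinary inner products.

### A.3 A packing of return distributions

For $V\in\{T,V_0\}$, let $a_j$ be the orthogonal projection of the basis vector $e_j$ onto $V$. It equals $e_j-u$ if $V=T$, and $e_j-u-\tilde q_jv_0$ if $V=V_0$. By (5), all its entries are at least $-4/K$.

**Lemma A.3.** *Let $N\ge K\ge3$, $V\in\{T,V_0\}$ and $m=\dim V$. There are $\beta_1,\dots,\beta_N\in u+V$ such that $\beta_s+\varepsilon v_0\in\Delta^K$ whenever $|\varepsilon|\le1/16$, and*
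$$\Big(\frac1N\sum_{s'}\big((\beta_s-\beta_t)^\top\beta_{s'}\big)^2\Big)^{1/2}\ge\frac{N^{-1/m}}{2160K}\quad\text{for all }s\ne t.$$

*Proof.* Let $j(s)\in[K]$ be congruent to $s$ modulo $K$. Each index has frequency at least $\lfloor N/K\rfloor/N\ge1/(2K)$. We choose
$$\beta_s=u+\tfrac18a_{j(s)}+\zeta_s,\qquad\zeta_s\in V,\qquad\|\zeta_s\|_\infty\le\frac1{24K}.$$
All entries of $\beta_s$ are then at least $11/(24K)$. Since $\|\varepsilon v_0\|_\infty\le9/(24K)$, the first claim holds.

Vaaler (1979) proved that every $m$-dimensional central section of a cube of side one has $m$-dimensional volume at least one. The allowed set for $\beta_s$ therefore has volume at least $(12K)^{-m}$.

An $m$-dimensional ball of radius $r$ has volume at most $(2\pi e/m)^{m/2}r^m$. Take $r=N^{-1/m}/(90\sqrt K)$. Since $m\ge K/3$, this volume is less than $(12K)^{-m}/N$. We can thus choose the $\beta_s$ successively, with pairwise distances at least $r$.

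For $z\in V$, we have $z^\top\beta_{s'}=z_{j(s')}/8+z^\top\zeta_{s'}$. By the triangle inequality, its root mean square over $s'$ is at least
$$\frac{|z|}{8\sqrt{2K}}-\frac{|z|}{24\sqrt K}\ge\frac{|z|}{24\sqrt K}.$$
Apply this to $z=\beta_s-\beta_t$. ∎

**Using fewer bins.** An on-grid one-step instance with $K'\le K$ bins can be moved to $K$ bins by sending midpoint $i$ to midpoint $\lfloor K/K'\rfloor i$. This preserves $f^*$ and $\mathcal E$. It changes all values by one affine map, with slope $\lfloor K/K'\rfloor K'/K\in[1/2,1]$.

## Appendix B: Proof

### B.1 Proof of Theorem 4.1

The lower bound combines Lemmas A.2 and A.3. The upper bound uses a trade-off. A small eigenvalue of $\Sigma$ on $T$ lets the loss hide a value error, but it also concentrates the vectors $p_x$ near a hyperplane, where they are cheaper to quantize. The next lemma measures this saving.

**Lemma B.1.** *Let $K\ge3$ and $m=K-2$. Suppose that a unit vector $\xi\in T$ satisfies $\xi^\top\Sigma\xi\le\mu$, where $0<\mu\le1$. For every power of two $M\ge K$, there is an encoder with $\mathcal E(\phi)\le40/M^2$ that uses at most*
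$$6K(K+M\mu)(17M/K)^m$$
*codes.*

*Proof.* Define the level $j(x)$ as the least $j\ge0$ with $|\xi^\top p_x|\le2^j\sqrt\mu$. Then $4^{j(x)}\le1+4(\xi^\top p_x)^2/\mu$, so $\mathbb E\,4^{j(x)}\le5$. We will assign to each $x$ a center $c$ with
$$\|p_x-c\|_\Sigma\le2\cdot2^{j(x)}/M.\tag{10}$$
Using the centers as codes, (7) then gives $\mathcal E(\phi)\le40/M^2$.

All levels with $2^j>M$ share the center $u$, and (10) follows from (6).

For a level with $2^j\le M$, put $M_j=M/2^j$ and $\delta=1/M_j$. Move $p_x$ along $\xi$ until it meets the boundary of the simplex. This writes $p_x=y+\tau\xi$, where $y\in\Delta^K$ has a zero entry. Let $y'$ be the $M_j$-rounding of $y$, and put $p'=y'+\tau\xi$. Then
$$\|p_x-p'\|_\Sigma\le\|p_x-p'\|_\infty\le\delta,\qquad|\xi^\top p'|\le2^j\sqrt\mu+\sqrt K\,\delta.$$
Choose $c$ on the line $y'+\mathbb R\xi$ so that $\xi^\top c$ is $\xi^\top p'$ rounded toward zero to a multiple of $\delta/\sqrt\mu$. Since $\|\xi\|_\Sigma\le\sqrt\mu$, we have $\|p'-c\|_\Sigma\le\delta$. This proves (10).

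We now count the centers. The vector $y'$ has a zero entry, so at level $j$ it takes at most $K\binom{M_j+m}{m}$ values. Each of these gives at most $1+2M\mu+2\sqrt K$ centers. The function $t\mapsto\binom{t+m}{m}/(t+1)$ is nondecreasing, and $\sum_j(M_j+1)\le3M$. Hence
$$\sum_j\binom{M_j+m}{m}\le3\binom{M+m}{m}\le3(2eM/m)^m\le3(17M/K)^m.$$
Since $1+2\sqrt K\le2K-1$, the total number of centers, including $u$, is at most the stated bound. ∎

**Upper bound in (3).** Let $\phi$ be optimal on an on-grid instance, and suppose $\varepsilon=\operatorname{err}(\phi)>0$. Note that $\varepsilon\le1/2$. Put $m=K-2$ and
$$\lambda=\min_{\xi\in T,\,|\xi|=1}\xi^\top\Sigma\xi,\qquad\nu=\max\{K\lambda,\varepsilon^2\}.$$
Since $\operatorname{tr}\Sigma\le1$, we have $\lambda\le1/(K-1)$, and so $\nu\le3/2$.

By (8), $\|W\|_{\rm op}\ge\varepsilon^2/K$. The range of $W$ lies in $T$, so $\operatorname{tr}(\Sigma W)\ge\lambda\operatorname{tr}W\ge\lambda\varepsilon^2/K$. Also, $\operatorname{tr}(W^2)\ge\varepsilon^4/K^2$. Proposition 4.1 yields
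$$\mathcal E(\phi)\ge\varepsilon^2\nu/K^2.$$

Apply Lemma B.1 with $\mu=\nu/K$ and a power of two $M$ satisfying
$$\frac{7K}{\varepsilon\sqrt\nu}\le M<\frac{14K}{\varepsilon\sqrt\nu}.$$
Here $M\ge K$ because $\varepsilon\sqrt\nu\le1$. The resulting encoder has loss at most $40\varepsilon^2\nu/(49K^2)<\mathcal E(\phi)$. Since $\phi$ is optimal, this encoder must use more than $N$ codes.

Using $\sqrt\nu\ge\varepsilon$, we have $K+M\mu\le(K+14)\sqrt\nu/\varepsilon\le6K\sqrt\nu/\varepsilon$. Therefore
$$N<36K^2\,238^m\,\varepsilon^{-m-1}\nu^{-(m-1)/2}\le36K^2\,238^m\,\varepsilon^{-2m}.$$
Finally, $K\le3^m$ gives $36K^2\le324^m$. Hence $\varepsilon\le\sqrt{324\cdot238}\,N^{-1/(2m)}\le280N^{-1/(2m)}$.

**Lower bound in (3).** First suppose $N\ge K$. Take the vectors of Lemma A.3 with $V=V_0$, and form the on-grid paired instance with $v=\varepsilon v_0$, where
$$0<\varepsilon\le N^{-1/(2K-4)}/300.\tag{11}$$
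Then $v^\top\beta_s=0$ and $Q^\pi=\frac12+\sigma\varepsilon$. With $\rho=N^{-1/(K-2)}/(2160K)$, equation (5) gives
$$|v|^2\le13.5\,\varepsilon^2/K\le\rho/3.$$
By Lemma A.2, every optimal encoder is action-blind. By (9), its value error is at least $\varepsilon$. Take equality in (11).

If $N<K$, use this construction with $K'=N$ bins and move it to $K$ bins. Since $N\le3^{N-2}$, the value error is at least $1/(600\sqrt3)>1/1100$.

**Proof of (4).** Replace an instance by an on-grid instance with the same $p_x$ and $d$. The optimal encoders do not change, and by (1) their value errors change by at most $1/(2K)$. This gives the upper bound. The inequality $\operatorname{Err}\ge\operatorname{Err}^\circ$ is immediate.

For the remaining bound, take distinct probability vectors $\beta_1,\dots,\beta_N$ and $0<\tau<1/(2K)$. Let action $\sigma$ in state $s$ end the episode with reward $q_k+\sigma\tau$, where $k\sim\beta_s$. This is a paired instance with $v=0$.

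For $s\ne t$, the numbers $(\beta_s-\beta_t)^\top\beta_s$ and $(\beta_s-\beta_t)^\top\beta_t$ differ. Thus Lemma A.2 applies with some $\rho>0$, and (9) gives value error at least $\tau$. Let $\tau\to1/(2K)$. ∎

### B.2 Proof of Corollary 4.1.1

Put $L=\ln N$. For $K=\lfloor L/(2\ln L)\rfloor$ and large $N$, we have $N^{-1/(2K-4)}\le1/L$. Therefore
$$\operatorname{Err}(N,K)\le\frac1{2K}+\frac{280}L=(1+o(1))\frac{\ln L}L.$$

For the lower bound, fix $\alpha>0$. If $2K-4\le(1+\alpha)L/\ln L$, then
$$\operatorname{Err}(N,K)\ge\frac1{2K}\ge\frac{1-o(1)}{1+\alpha}\cdot\frac{\ln L}L.$$
Otherwise, $\operatorname{Err}(N,K)\ge L^{-1/(1+\alpha)}/1100$, which exceeds $\ln L/L$ for large $L$. Let $\alpha\to0$.

Solving $\varepsilon=(1+o(1))\ln L/L$ gives $L=(1+o(1))\varepsilon^{-1}\ln(1/\varepsilon)$, which is the last claim. ∎

### B.3 Proof of Theorem 4.2

Call $p\in\Delta^K$ *positive* if all its entries are positive. Faithfulness implies
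$$(z^\top Yp,\ z^\top Yz)\ne(0,0)\quad\text{for all positive }p\text{ and all nonzero }z\in T.\tag{12}$$
Otherwise, consider the instance with two return laws $p$ and $p+tz$, for small $t>0$. Its Bayes predictor is constant, so a constant encoder has zero loss while merging distinct laws.

**A direction that changes the value.** Suppose that $q\in\operatorname{span}(\mathbf 1,Yp)$ for every positive $p$. Since $q$ is not a multiple of $\mathbf 1$, this forces $Yp\in\operatorname{span}(\mathbf 1,q)$. Positive vectors span $\mathbb R^K$, so symmetry gives $Yz=0$ for all $z\in V_0$. As $K\ge3$, this contradicts (12).

Thus $q\notin\operatorname{span}(\mathbf 1,Yp^\circ)$ for some positive $p^\circ$. Choose $v_1\in T$ with
$$v_1^\top Yp^\circ=0,\qquad q^\top v_1=1.$$
Let $V$ be a $(K-2)$-dimensional subspace of $\{z\in T:v_1^\top Yz=0\}$. Then $v_1^\top Yp=0$ for all $p\in p^\circ+V$.

**The competing directions.** Choose positive vectors $c_1,\dots,c_K$ whose affine span is $p^\circ+V$. If $z\in V$ satisfies $z^\top Yc_j=0$ for every $j$, then $z^\top Yp^\circ=z^\top Yz=0$, and so $z=0$ by (12). Hence there is $\alpha>0$ such that
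$$\sum_j(z^\top Yc_j)^2\ge\alpha^2|z|^2\quad\text{for all }z\in V.$$

Put $\alpha'=\alpha/(2\sqrt{2K})$. Fix $r>0$ such that $r\|Y\|_{\rm op}\le\alpha'$ and the closed balls $B_j\subset p^\circ+V$ of radius $r$ about the $c_j$ contain only positive vectors. None of these choices depends on $N$.

Let $j(s)$ be as in Lemma A.3. By comparing volumes, we can successively choose $\beta_s\in B_{j(s)}$ with pairwise distances at least $rN^{-1/(K-2)}$. For $z\in V$, the root mean square of $z^\top Y\beta_{s'}$ over $s'$ is at least $2\alpha'|z|-\alpha'|z|=\alpha'|z|$. The separation hypothesis of Lemma A.2 therefore holds with $\rho=\alpha'rN^{-1/(K-2)}$.

Set $v=\varepsilon v_1$ with $\varepsilon=c_YN^{-1/(2K-4)}$. For sufficiently small $c_Y>0$, independent of $N$, all $\beta_s\pm v$ lie in $\Delta^K$ and $|v^\top Yv|\le\rho/3$. The two action values differ by $2\varepsilon$ in each state, so Lemma A.2 and (9) complete the proof. ∎

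### B.4 Proof of Theorem 4.3

**Upper bound.** A minimizer has value error at most $\sqrt{\mathcal E_+(\psi)}$ for every encoder $\psi$ with at most $N$ codes. We construct two such encoders. Put $D=N^{1/(K-1)}$.

*First encoder.* Suppose $D\ge17$, and let $M=\lfloor KD/17\rfloor\ge K$. Record the $M$-rounding $c$ of $p_x$. The value $q^\top p_x$ lies within $K/(2M)$ of $q^\top c$. Cut this range into $K$ intervals of length $1/M$, and also record the interval containing the value. The number of codes is at most
$$K\binom{M+K-1}{K-1}\le K(3eM/K)^{K-1}\le(17M/K)^{K-1}\le N.$$
By (6) and (7), $\mathcal E_+(\psi)\le2/M^2+1/(4M^2)$. Since $M\ge KD/34$, every minimizer has value error at most $51/(KD)$.

*Second encoder.* Let $M$ be a power of two. Order the bins so that $\bar p_1\ge\bar p_2\ge\cdots$, which gives $\bar p_k\le1/k$. Form the blocks
$$I_0=\{k:k\le M\},\qquad I_j=\{k:2^{j-1}M<k\le2^jM\}\quad(j\ge1).$$
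For $k\in I_j$, round $p_{x,k}$ down to a multiple $c_{x,k}$ of $2^j/M$.

On $I_0$, the squared rounding error is at most $1/M^2$. On $I_j$ with $j\ge1$, it is at most $2^jp_{x,k}/M$, while $\bar p_k\le2^{1-j}/M$. In both cases,
$$\bar p_k\,\mathbb E(p_{x,k}-c_{x,k})^2\le2\bar p_k/M^2.$$
By (6), $\mathbb E\|p_x-c_x\|_\Sigma^2\le2/M^2$.

The vector $c_x$ vanishes on blocks with $2^j>M$. On any other block, it is described by at most $2^jM$ nonnegative integers with sum at most $M/2^j$. The number of possibilities on that block is at most
$$\binom{2^jM+M/2^j}{M/2^j}\le\big(e(4^j+1)\big)^{M/2^j}.$$
The product over blocks is at most $\exp\big(M\sum_{j\ge0}2^{-j}(1+\ln2+j\ln4)\big)\le e^{7M}$.

Record $c_x$ and which of $M$ equal intervals contains $Q^\pi(x)$. This uses at most $e^{8M}$ codes, and (7) gives $\mathcal E_+(\psi)\le17/(4M^2)$. If $\ln N\ge8$, choose $M$ with $(\ln N)/16<M\le(\ln N)/8$. Every minimizer then has value error at most $33/\ln N$. The same bound is trivial if $\ln N<8$.

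We use the first bound when $D\ge17$ and the second when $D<17$. In both cases, the value error is at most $561/(D\min\{K,\ln N\})$.

**Lower bound.** Let $K'=\min\{K,\max\{3,\lceil\ln N\rceil\}\}$, so that $3\le K'\le N$. Apply Lemma A.3 with $K'$ bins and $V=T$. Put
$$\rho_0=\frac{N^{-1/(K'-1)}}{2160K'},\qquad\varepsilon=\rho_0/16,\qquad v=\varepsilon v_0.$$
Move the resulting on-grid paired instance to $K$ bins. Half the action gap then lies in $[\varepsilon/2,\varepsilon]$, and $\|v\|_\Sigma\le\|v\|_\infty\le2\varepsilon$. By (7),
$$\mathcal E_+(\phi_0)\le8\varepsilon^2+\varepsilon^2=9\varepsilon^2.$$

Let $g_x=f^*(x,\cdot)\in L^2(d)$. We have $\Sigma=\frac1N\sum_s\beta_s\beta_s^\top+vv^\top$. For $x$ and $\tilde x$ of different types, it follows that
$$\|g_x-g_{\tilde x}\|=\|p_x-p_{\tilde x}\|_\Sigma\ge\rho_0-4\varepsilon=12\varepsilon.$$
Lemma A.1, with centers $w(i,\phi(\cdot))$, gives $\mathcal E(\phi)\ge18\varepsilon^2\theta(\phi)$. Every minimizer of $\mathcal E_+$ therefore has $\theta(\phi)\le1/2$. By (9), its value error is at least $\varepsilon/3$.

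Finally, $K'\le3\min\{K,\ln N\}$. If $K'=K$, we have the required rate. Otherwise $K'-1\ge\frac23\ln N$, so $N^{-1/(K'-1)}\ge e^{-3/2}$, and the required rate follows again. ∎

### B.5 Proof of Proposition 5.1

An $\eta$-irrelevant encoder satisfies $\|p_x-\hat p_x\|_\infty\le\eta$. Its loss is at most $2\eta^2$ by (6) and (7). For an optimal encoder, Proposition 4.1 then gives $\|W\|_{\rm op}\le\sqrt2\,\eta$. The first claim follows from (8).

For the second claim, the projections $a_j$ onto $V_0$ satisfy $\sum_j|a_j|^2=K-2$. Choose one of them, $a$, with $|a|^2\ge1/3$. Its entries sum to zero and are at least $-4/K$, so $\|a\|_1\le8$. Form the on-grid paired instance with
$$\beta_1=u+\frac a8,\qquad\beta_2=u+\frac{(1-\eta)a}8,\qquad v=\varepsilon v_0,\qquad\varepsilon=\frac{\min\{1,\sqrt{K\eta}\}}{105}.$$
The entries of each $\beta_s$ are at least $1/(2K)$, so $\beta_s\pm v\in\Delta^K$. The encoder that records only the action is $\eta$-irrelevant.

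We have $(\beta_1-\beta_2)^\top\beta_1\ge\eta/192$, so the separation hypothesis of Lemma A.2 holds with $\rho=\eta/272$. Moreover, $v^\top\beta_s=0$ and $|v|^2\le13.5\,\eta/105^2\le\rho/3$. Lemma A.2 and (9) give the claim. ∎

### B.6 Proof of Proposition 5.2

Take the vectors $\beta_s$ of Lemma A.3 with $V=V_0$. An episode starts at $(s,1)$ with $s$ uniform. Action $\sigma$ in state $(s,h)$ has the following effect, where each probability vector is read as a law on the midpoints.

- With probability $1/H$, the episode ends with a reward drawn from $\beta_s+\sigma v_0/16$.
- Otherwise, if $h<H$, the agent moves to $(s,h+1)$ with reward zero.
- Otherwise, the episode ends with a reward drawn from $\beta_s$.

By backward induction, the return of the uniform policy from state $(s,h)$ has law $\beta_s$. Hence
$$p_{(s,h,\sigma)}=\beta_s+\sigma\varepsilon v_0,\qquad Q^\pi(s,h,\sigma)=\tfrac12+\sigma\varepsilon,\qquad\varepsilon=\frac1{16H}.$$
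The assumption $H\ge19N^{1/(2K-4)}$ implies (11). As in Appendix B.1, Lemma A.2 shows that every optimal encoder is action-blind. This proves the first claim.

The episode length does not depend on the actions. The expected return of any policy is $\frac12+\varepsilon\,\mathbb E\sum_h\sigma_h$, where the sum runs over the steps taken. Thus $\pi$ earns $1/2$. Always choosing $\sigma=1$ is optimal and earns
$$\frac12+\frac{1-(1-1/H)^H}{16}\ge\frac12+\frac{1-1/e}{16}>\frac12+\frac1{26}.$$
This proves the second claim. The encoder that records only $\sigma$ represents $Q^\pi$ exactly, and its greedy policy always chooses $\sigma=1$. This proves the third. ∎
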